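# When Does Treatment Prioritization Need the Treatment Labels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments are usually turned into treatment priorities by subtracting each group's control outcome rate from its treated rate. We ask what happens if the two rates are added instead. The resulting rule discards the treatment labels of a balanced experiment and ranks groups by how close their pooled outcome rate is to 50%. In a threshold model with a common shift, this rule targets the optimal order for every symmetric link and every treatment strength, without knowing either. With logit or probit links, it dominates ranking by the difference in means at every capacity, at every sample size, and in every population. This holds exactly for the links whose tails are no heavier than logistic. Under the logit link the rule is also minimax among all procedures, including those that use the labels. In large experiments with a log-odds shift of 0.5, the difference in means needs more than 16 times as much data to match it. When shifts vary slightly across groups, the difference in means wins once their variance exceeds the sampling variance of a group's log odds ratio at the cutoff.

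**Keywords:** treatment prioritization, heterogeneous treatment effects, comparison of experiments

## 1 Introduction

An organization that can treat only some people often starts with an experiment. A retailer sends coupons to half of each customer segment, or a clinic sends reminders to half of each patient group. The analyst estimates each group's **conditional average treatment effect (CATE)** by a difference in outcome rates, and the groups with the largest differences go first.

Fernández-Loría, Hou, and Loría (2022), henceforth FHL, explain why outcome predictions can compete with this practice. In their threshold model, a treatment that shifts everyone equally has its largest effect at an untreated probability somewhat below 50%. Ranking by closeness to 50% is therefore an approximation. They correct it by assuming a known link and estimating the shift, which requires comparing treated with untreated outcomes.

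*Does an experiment need to record who was treated in order to tell us whom to treat?* Under a common shift it does not. At the effect peak, the treated probability is as far above 50% as the untreated probability is below it. So the average of the two arms equals 50% exactly at the peak. We call ranking by the closeness of this average to 50% **pooled prioritization**.

Pooling can also be far more accurate than estimating effects. Take FHL's example of two groups with untreated probabilities of 20% and 10% and a log-odds shift of 0.5. Subtracting the arms gives 9.2 and 5.5 percentage points, a gap of 3.7. Adding them gives 49.2 and 25.5, a gap of 23.7. The sum and the difference of two independent means have the same variance, so the same noise must overturn a gap six times as wide.

This example does not prove dominance. Binomial errors differ across groups, and measuring distance from 50% loses information near the peak. Our main result handles both issues exactly, and it needs no threshold model: *the difference in means can improve on pooling only when some group has both a larger effect and a larger odds ratio than another.* Under logit and probit links with a common shift, no such pair exists. We then cover heavier tails, show that no use of the labels uniformly improves on pooling under the logit link, and calculate how much shifts must vary before the labels pay.

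## 2 Prioritization with and without Labels

A person has outcome probability $\theta$ without treatment, the **baseline**, and $\theta_1$ with it. Both lie in $(0,1)$, and the **effect** $\beta=\theta_1-\theta$ is nonnegative throughout. The **odds ratio** is $\mathrm{OR}=\theta_1(1-\theta)/\{\theta(1-\theta_1)\}$.

In a balanced experiment, the outcome occurs with the **pooled probability** $p=(\theta+\theta_1)/2$. The **pooled score** measures its closeness to 50%:

$$q=1-|2p-1|=\beta+2a,\qquad a=\min\{\theta,\,1-\theta_1\}. \tag{1}$$

We use FHL's cell experiment, in the version where both arms are sampled. There are $K$ equally likely cells, each with $m$ treated and $m$ untreated people. Cell $c$ yields independent counts $Y_{1c}\sim\mathrm{Bin}(m,\theta_{1c})$ and $Y_{0c}\sim\mathrm{Bin}(m,\theta_c)$. Write

$$D_c=Y_{1c}-Y_{0c},\qquad N_c=Y_{1c}+Y_{0c}-m.$$

**CATE prioritization** ranks by $\hat\beta_c=D_c/m$. Pooled prioritization ranks by $\hat q_c=1-|N_c|/m$, which requires only the cell's total count. Ties are broken at random.

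### 2.1 Measuring Prioritization

At **capacity** $u$, the value $V(u;S)$ of a score $S$ is the total effect among its top fraction $u$, per member of the population. With cells, $V(k/K;S)$ is the sum of the effects in the top $k$ cells divided by $K$, and $V$ is linear between these points.

One procedure **uniformly dominates** another if its expected value over experiments is at least as high at every $u$. We summarize a ranking by its **Qini loss**,

$$L(S)=\int_0^1\{V(u;\beta)-V(u;S)\}\,du.$$

### 2.2 Related Work

FHL are the closest precedent. Building on Fernández-Loría and Provost (2022), their Proposition 4 shows that a bias that increases with effects improves a ranking. It assumes that the competing scores have identically distributed errors. Applied to the baseline, it also requires everyone to be on one known side of the peak and, on the rising side, a limit on treatment strength. Our results use the actual binomial errors and need none of these conditions. Section 5 adapts the cutoff expansion in their Proposition 8.

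Athey, Keleher, and Spiess (2025) find empirically that targeting intermediate baselines works well. Clinical researchers already recommend fitting risk models to both arms, blinded to treatment, before estimating effects within risk strata (Burke et al. 2014; Kent et al. 2020). We show when the blinded model is enough to rank people. Casacuberta and Hardt (2026) show that coarse effect estimates suffice for good allocations. Our comparison concerns which statistic to rank by at a given sample size.

Several ingredients are classical. The symmetry behind Section 3 is that of symmetric ROC curves (Killeen and Taylor 2004). Stratum totals are sufficient for the intercepts of a logit model (Cox 1958). Our coupling follows Lehmann's (1988) comparison of experiments, and our minimax argument follows Bahadur and Goodman (1952) and Eaton (1967). To our knowledge, the dominance of pooling and its characterization are new.

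Section 3 studies the pooled score, Section 4 its estimate, and Section 5 unequal shifts. Proofs are in Appendix A.

## 3 Pooling in the Threshold Model

**Assumption 1 (Threshold model).** A person with index $\mu$ and shift $\delta$ has $\theta=F(\mu)$ and $\theta_1=F(\mu+\delta)$. The link $F$ has a continuous density $f$ that is symmetric about zero and strictly decreasing on $[0,\infty)$.

Under a **common shift** $\delta>0$, FHL show that effects decrease with $z=|\mu+\delta/2|$, the distance from the peak. Define

$$f_{\rm in}=f(z-\delta/2),\qquad f_{\rm out}=f(z+\delta/2),\qquad \kappa(z)=\frac{f_{\rm in}-f_{\rm out}}{f_{\rm in}+f_{\rm out}}\in[0,1).$$

**Proposition 1 (Pooling finds the peak).** *Suppose Assumption 1 holds with a common shift.*

*(a) The quantities $\beta$, $a$, and $q$ are strictly decreasing functions of $z$, and $d\beta/dq=\kappa(z)$. Ranking by $q$ is therefore optimal at every capacity.*

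*(b) If $|p-1/2|$ has a density bounded by $\bar g$, then any fitted predictor $\hat p$ satisfies*

$$L\big(-|\hat p-\tfrac12|\big)\le 4\,\bar g\,\big(\sup_z\kappa(z)\big)\,\mathbb E[(\hat p-p)^2].$$

*(c) Conversely, let $F$ be any continuous, strictly increasing CDF. If ranking by $q$ is optimal for every common shift and every population, then $F$ is symmetric about its median.*

By (1), the pooled score is the effect plus a bias $2a$. Part (a) says that this bias increases with the effect on both sides of the peak, however strong the treatment.

Part (b) is a plug-in bound of the kind used in bipartite ranking (Clémençon and Robbiano 2011). It applies to any classifier trained on the experiment with the treatment column deleted, since $\mathbb E[(\hat p-p)^2]$ is that classifier's excess squared prediction error.

The number $1/\kappa$ measures how much pooling widens small gaps in effects. For logistic noise,

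$$\kappa(z)=\frac{\sinh z\,\sinh(\delta/2)}{1+\cosh z\,\cosh(\delta/2)}<\tanh(\delta/2). \tag{2}$$

The widening is greatest near the peak and for weak treatments.

## 4 Fixing the Order without Labels

### 4.1 Dominance at Every Sample Size

Set the threshold model aside for a moment. Call a pair of cells with $\beta_i>\beta_j$ **baseline-driven** if $\mathrm{OR}_i\le\mathrm{OR}_j$. The better cell then owes its larger effect entirely to where its baseline sits.

**Proposition 2 (Adding beats subtracting).** *Fix any $m\ge1$ and any cells with nonnegative effects.*

*(a) The two rankings can be coupled so that, almost surely, every baseline-driven pair that CATE prioritization orders correctly is also ordered correctly by pooled prioritization.*

*(b) If every pair with unequal effects is baseline-driven, then under this coupling*

$$V(u;\hat q)\ge V(u;\hat\beta)\quad\text{for all }u,\text{ almost surely}.$$

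*Hence pooled prioritization uniformly dominates CATE prioritization. Its expected Qini loss is strictly smaller unless all effects are equal.*

*(c) Suppose instead that $\beta_i>\beta_j$ and $\mathrm{OR}_i>\mathrm{OR}_j$. In a population with sufficiently many copies of these two cells, CATE prioritization has strictly higher expected value at $u=1/K$.*

The coupling gives each ranking its correct distribution. It does not say that pooling wins on every dataset. It implies that, for any target value at any capacity, pooling is at least as likely to reach the target.

**Corollary 1 (Which links favor pooling).** *Fix $m\ge1$ and a link satisfying Assumption 1. Pooled prioritization uniformly dominates CATE prioritization for every common shift and every population if and only if*

$$\frac{f(y)}{F(y)\{1-F(y)\}}\quad\text{is nondecreasing on }[0,\infty). \tag{3}$$

*The condition holds for logistic and Gaussian noise. It fails for Laplace and Student $t$ noise.*

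Condition (3) says that the log-odds of $F$ are convex on the positive half-line. In van Zwet's (1964) ordering of symmetric distributions, $F$ has tails no heavier than logistic.

### 4.2 Heavier Tails

When (3) fails, the labels can help, but only to a limited extent. For cells with $\beta_i>\beta_j$, let $e_P$ and $e_C$ be the probabilities that pooled and CATE prioritization put $j$ first. The next result again needs no threshold model.

**Proposition 3 (Errors on a pair).** *Let $\beta_i>\beta_j$.*

*(a) If $a_i\ge a_j$, then $e_P\le2e_C$ for every $m$. No smaller constant works for all such pairs.*

*(b) As $m\to\infty$, the ratio $e_P/e_C$ tends to zero exponentially fast if $a_i>a_j$, and to infinity exponentially fast if $a_i<a_j$.*

For rare outcomes, $a$ is the baseline. Apart from ties, CATE prioritization thus eventually wins on exactly the pairs that the baseline puts in the wrong order. Under a common shift, Proposition 1(a) gives $a_i>a_j$ whenever $\beta_i>\beta_j$.

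**Corollary 2 (Every symmetric link).** *Under Assumption 1 with a common shift, $\mathbb E[L(\hat q)]\le2\,\mathbb E[L(\hat\beta)]$ for every $m$. For fixed cells whose effects are not all equal, $\mathbb E[L(\hat q)]/\mathbb E[L(\hat\beta)]$ tends to zero exponentially fast in $m$.*

### 4.3 Can a Better Use of the Labels Win?

The difference in means is a simple estimator. An analyst could shrink it or fit a correctly specified logit. Under logistic noise, no such refinement improves uniformly on pooling.

Fix $\delta$ and a list of distances $z_1,\dots,z_K$. A **rearrangement** assigns these distances to the cells in some order and places each cell on either side of the peak. All rearrangements have the same list of effects.

**Proposition 4 (Pooling is minimax).** *Suppose the noise is logistic and the shift is common. Consider any ranking procedure that uses the labeled data, $\delta$, and the unordered list of distances. For every $m$ and $u$, its lowest expected value over rearrangements is at most that of pooled prioritization. If it beats pooling on one rearrangement, it loses on another.*

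The result concerns procedures that learn about individual cells from the experiment. Outside information about a cell's baseline can still help.

## 5 Learning What Pooling Misses

When shifts differ across cells, the pooled score no longer orders effects perfectly. We now weigh this error against the noise that pooling avoids.

Consider a continuum of cells, with values computed over cells and their sampling errors together. The index $\mu$ has a bounded density $g$. A cell's shift is $\delta+\eta/\sqrt m$, where $\delta>0$ and $\eta$ is bounded and independent of $\mu$, with mean zero and variance $\omega^2$. At this scale, differences in shifts are comparable to sampling error. A common shift is the case $\omega=0$.

Fix $u\in(0,1)$, and let $z_u$ satisfy $\mathbb P(|\mu+\delta/2|\le z_u)=u$. The cutoff has two edges, $\mu_\pm=-\delta/2\pm z_u$. Assume that $g$ is continuous at both, with values $g_\pm$ that are not both zero. Evaluate $f_{\rm in}$, $f_{\rm out}$, and $\kappa$ at $z_u$, and set

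$$\Delta=f_{\rm in}-f_{\rm out},\qquad H=\frac{2f_{\rm in}f_{\rm out}}{f_{\rm in}+f_{\rm out}},\qquad v_\pm=\big[\theta_1(1-\theta_1)+\theta(1-\theta)\big]_{\mu=\mu_\pm}.$$

We also allow the baseline to be known, as in FHL's main analysis. Both scores then use $\theta$ in place of $Y_0/m$, and the term $\theta(1-\theta)$ drops out of $v_\pm$.

**Proposition 5 (What the labels buy at the cutoff).** *Under Assumption 1 and these conditions, as $m\to\infty$,*

$$m\{V(u;\beta)-V(u;\hat\beta)\}\to\frac1{2\Delta}\sum_\pm g_\pm v_\pm,$$

$$m\{V(u;\beta)-V(u;\hat q)\}\to\frac1{2\Delta}\sum_\pm g_\pm\big(\underbrace{\kappa^2v_\pm}_{\text{noise}}+\underbrace{H^2\omega^2}_{\text{missed shifts}}\big).$$

Under a common shift, CATE prioritization therefore needs $1/\kappa^2$ times as much data to match pooling, to leading order. This holds whether the baseline is known or estimated. For logistic noise and $\delta=0.5$, (2) makes the factor greater than 16 at every capacity.

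**Corollary 3 (When the labels pay).** *With logistic noise and both arms sampled, CATE prioritization has the smaller limiting loss if and only if*

$$\underbrace{\frac{\omega^2}{m}}_{\text{variance of shifts}}>\frac1{m\,\theta(1-\theta)}+\frac1{m\,\theta_1(1-\theta_1)},$$

*where the right side is evaluated at either edge of the cutoff.*

The right side is Woolf's (1955) large-sample variance of a cell's estimated log odds ratio. The labels pay once log odds ratios differ across cells by more than the error in measuring one of them. Table 1 gives the magnitudes.

**Table 1. Pooling saves the most data in narrow campaigns.** The limits in Proposition 5 for FHL's continuous straddling population: logistic noise, $\delta=0.5$, and a uniform index spanning baselines from 10% to 80%. Both arms are sampled.

| Capacity | Data multiple $1/\kappa^2$ under a common shift | CATE prioritization wins when $\omega^2$ exceeds |
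|---|---|---|
| 10% | 2,026 | 8.2 |
| 50% | 92 | 9.9 |
| 80% | 43 | 13.1 |

## 6 Discussion

When a treatment shifts everyone equally, treating half of each group moves the point of greatest outcome uncertainty onto the effect peak. An ordinary outcome model fitted to the whole experiment then targets the optimal order. Table 2 collects the conclusions and their limits.

**Table 2. Four conclusions and their limits.**

| Conclusion | Reason | Limit |
|---|---|---|
| Pooling targets the optimal order (Proposition 1) | The two arms mirror each other around the peak | Asymmetric links or unequal shifts |
| Pooling dominates at every sample size (Proposition 2) | Larger effects do not come with larger odds ratios | Links violating (3), where its Qini loss is still at most twice as large |
| No use of the labels is uniformly better (Proposition 4) | Cell totals are sufficient | Proved for a common logistic shift without outside baseline data |
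| Pooling saves a factor $1/\kappa^2$ in data (Proposition 5) | Wider gaps with equal noise | Variation in shifts comparable to sampling error |

The labels remain essential for other purposes. Pooled outcomes do not reveal whether a treatment helps or whether its benefit covers its cost, and our results assume nonnegative effects. The results are also theoretical. FHL's advertising data show large gains from effect estimates in narrow campaigns, and nothing here implies that pooling would reproduce them.

For practitioners, pooling is a cheap benchmark that requires neither a link nor an estimate of treatment strength. If the difference in means reliably beats it in a balanced experiment with nonnegative effects, Proposition 2 identifies the reason: some groups have larger effects together with larger odds ratios.

## A Proofs

Throughout, $\chi(y)=\mathbf 1\{y<0\}+\frac12\mathbf 1\{y=0\}$.

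### A.1 Tools

**Lemma A.1 (Qini loss).** *If $(\beta',S')$ is an independent copy of $(\beta,S)$, then $L(S)=\mathbb E[(\beta-\beta')_+\,\chi(S-S')]$.*

*Proof.* The share of capacities at which a person is treated equals the share of people ranked below them. So $\int_0^1V(u;S)\,du=\mathbb E[\beta\chi(S'-S)]$. Symmetrizing and using $\chi(y)+\chi(-y)=1$, this equals

$$\tfrac12\mathbb E[\max(\beta,\beta')]-\mathbb E[(\beta-\beta')_+\chi(S-S')].$$

The second term vanishes when $S=\beta$. ∎

Write a cell's untreated and treated log-odds as $x-d$ and $x+d$, so that $\mathrm{OR}=e^{2d}$ and $d\ge0$.

**Lemma A.2 (The likelihood of a cell).** *We have $\beta=\sinh d/(\cosh x+\cosh d)$. The counts $(Y_0,Y_1)$ have likelihood*

$$\binom m{Y_0}\binom m{Y_1}\frac{e^{xN+dD}}{(2\cosh x+2\cosh d)^m}. \tag{4}$$

*For weights $w(s,t)\ge0$ that do not depend on $(x,d)$,*

$$\mathbb P(|N|=s,\,D=t)=\frac{w(s,t)\cosh(xs)\,e^{dt}}{(2\cosh x+2\cosh d)^m}. \tag{5}$$

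*Proof.* Multiply the binomial likelihoods and use $(1+e^{x-d})(1+e^{x+d})=e^x(2\cosh x+2\cosh d)$ to get (4). Computing $\mathbb E[D]$ at $m=1$ gives $\beta$. The map $(Y_0,Y_1)\mapsto(m-Y_1,m-Y_0)$ preserves $D$ and the product of binomial coefficients, and it reverses the sign of $N$. Summing over its orbits gives (5). ∎

**Lemma A.3 (Monotone likelihood ratio).** *If $|x|<|x'|$, then $\cosh(xs)/\cosh(x's)$ is strictly decreasing in $s\ge0$.*

*Proof.* Its logarithmic derivative is $|x|\tanh(|x|s)-|x'|\tanh(|x'|s)$, which is negative for $s>0$. ∎

We also use Chernoff's (1952) theorem in the following form. Let $S_m$ be a sum of $m$ independent copies of a finitely valued $X$ with $\mathbb E[X]>0$ and $\mathbb P(X<0)>0$. Then $\rho=\min_\lambda\mathbb E[e^{-\lambda X}]<1$ is attained at some $\lambda>0$, and both $\mathbb P(S_m<0)$ and $\mathbb P(S_m\le0)$ equal $\rho^{m+o(m)}$.

### A.2 Proofs for Section 3

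*Proof of Proposition 1.* (a) With $y=\mu+\delta/2$, symmetry gives $\theta=F(y-\delta/2)$ and $1-\theta_1=F(-y-\delta/2)$. Hence

$$a=F(-z-\delta/2),\qquad \beta=1-F(z-\delta/2)-F(-z-\delta/2).$$

The derivatives of $a$, $\beta$, and $q=\beta+2a$ in $z$ are $-f_{\rm out}$, $-(f_{\rm in}-f_{\rm out})$, and $-(f_{\rm in}+f_{\rm out})$. All are negative for $z>0$, and the ratio of the last two is $\kappa$. Substituting $f(y)=1/(2+2\cosh y)$ gives (2).

(b) Let $W=|p-1/2|$ and $e=|\hat p-1/2|-W$, so that $|e|\le|\hat p-p|$. For two independent people, put $G=W'-W$. By (a), $(\beta-\beta')_+\le2(\sup\kappa)\,G_+$.

If $G>0$ and the pair is tied or misordered, then $G\le e-e'$. This forces $G\le2e$ or $G\le-2e'$. Conditioning on the first person and using the density bound for $W'$ gives

$$\mathbb E\big[G\,\mathbf 1\{0<G\le2e\}\big]\le2\bar g\,\mathbb E[e_+^2].$$

Conditioning on the second person bounds the other case by $2\bar g\,\mathbb E[e_-^2]$. Add the two bounds and apply Lemma A.1.

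(c) Take $y_1<y_2$, and set $\mu=y_1$ and $\delta=y_2-y_1$. By continuity, some index $\nu$ has $p(\nu)=1-p(\mu)$. Cells at $\mu$ and $\nu$ tie under $q$, so optimality requires their effects to be equal. These two equalities give $F(\nu)=1-F(y_2)$ and $F(\nu+\delta)=1-F(y_1)$. Thus $y+F^{-1}(1-F(y))$ takes the same value at $y_1$ and $y_2$. It is therefore constant, which is symmetry about the median. ∎

### A.3 Proofs for Section 4

*Proof of Proposition 2.* (a) Implement random tie-breaking through the scores $P_c=-|N_c|+U_c$ and $C_c=D_c+U_c$, where the $U_c$ are independent uniforms on $(0,1)$. Their CDFs $G_c^P$ and $G_c^C$ are continuous and strictly increasing on $[-m,1]$ and $[-m,m+1]$, respectively.

*Step 1: a likelihood ratio.* Let $(i,j)$ be baseline-driven, so that $\beta_i>\beta_j$ and $0\le d_i\le d_j$. The formula for $\beta$ in Lemma A.2 is increasing in $d$ and, for $d\ge0$, nonincreasing in $|x|$. Hence $|x_i|<|x_j|$. By (5), the likelihood ratio of cell $i$ to cell $j$ at $(|N|,D)=(s,t)$ is

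$$\Lambda(s,t)=\text{const}\cdot\frac{\cosh(x_is)}{\cosh(x_js)}\,e^{(d_i-d_j)t}.$$

Use this formula to define $\Lambda$ for all $s\ge0$ and all $t$. It is strictly decreasing in $s$ by Lemma A.3, and nonincreasing in $t$.

*Step 2: comparing cutoffs.* We claim that

$$G_j^P(r)=G_j^C(r')\in(0,1)\quad\Longrightarrow\quad G_i^P(r)\le G_i^C(r'). \tag{6}$$

Let $\phi(s)=\mathbb P(-s+U>r)$ and $\psi(t)=\mathbb P(t+U>r')$. Set $s_0=-\lfloor r\rfloor\ge0$ and $t_0=\lfloor r'\rfloor$. On the integers, $\phi$ equals one below $s_0$ and zero above it, while $\psi$ equals zero below $t_0$ and one above it.

If $\phi(s)>\psi(t)$, then $s\le s_0$ and $t\le t_0$, so $\Lambda(s,t)\ge\Lambda(s_0,t_0)$. If $\phi(s)<\psi(t)$, all three inequalities reverse. The hypothesis of (6) says that $\mathbb E_j[\phi-\psi]=0$. Therefore

$$G_i^C(r')-G_i^P(r)=\mathbb E_i[\phi-\psi]=\mathbb E_j\big[(\phi-\psi)\{\Lambda-\Lambda(s_0,t_0)\}\big]\ge0. \tag{7}$$

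*Step 3: the coupling.* Draw independent uniforms $R_1,\dots,R_K$, and set $P_c=(G_c^P)^{-1}(R_c)$ and $C_c=(G_c^C)^{-1}(R_c)$. Each vector of scores has its correct joint distribution. If $(i,j)$ is baseline-driven and $C_i>C_j$, then (6) with $r=P_j$ and $r'=C_j$ gives

$$G_i^P(P_j)\le G_i^C(C_j)<G_i^C(C_i)=R_i=G_i^P(P_i).$$

Hence $P_i>P_j$.

(b) Compare the two sets of top $k$ cells. If only CATE prioritization selects $i$ and only pooling selects $j$, then $C_i>C_j$ and $P_i<P_j$. By (a), $\beta_i\le\beta_j$. There are equally many cells of each kind, so pooling's total effect is at least as large. Interpolation covers the remaining capacities.

For strictness, fix a pair with $\beta_i>\beta_j$. When $R_j$ is small enough, Step 2 has $s_0=m$, $t_0=-m$, and $\psi(-m)<1$. The outcome $(|N|,D)=(0,-m)$ has positive probability and makes (7) strict. If $R_i$ then falls between $G_i^P(P_j)$ and $G_i^C(C_j)$, only pooling orders the pair correctly. This event has positive probability. By (a) and Lemma A.1, pooling's expected Qini loss is strictly smaller.

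(c) Take $n$ copies of each cell and let $n\to\infty$. With probability tending to one, the top cell under CATE prioritization is drawn uniformly from those with $D=m$, and the top cell under pooling from those with $N=0$. The limiting odds of selecting type $i$ are therefore $\mathbb P_i(D=m)/\mathbb P_j(D=m)$ and $\mathbb P_i(N=0)/\mathbb P_j(N=0)$. Summing over $Y_0=k$, $Y_1=m-k$ gives

$$\mathbb P(N=0)=\mathbb P(D=m)\sum_{k=0}^m\binom mk^2\mathrm{OR}^{-k}.$$

Since $\mathrm{OR}_i>\mathrm{OR}_j$, the odds are strictly lower under pooling. ∎

*Proof of Corollary 1.* The function $\ell=\log\{F/(1-F)\}$ is odd, and $\ell'$ is the even function in (3). A cell at distance $z$ has

$$\log\mathrm{OR}=\ell(z+\delta/2)-\ell(z-\delta/2),$$

with derivative $\ell'(z+\delta/2)-\ell'(|z-\delta/2|)$. Under (3), this derivative is nonnegative. Effects decrease in $z$, so Proposition 2(b) applies.

If (3) fails, choose $0\le y_1<y_2$ with $\ell'(y_1)>\ell'(y_2)$. With $\delta=y_2-y_1$, the odds ratio strictly decreases near $z=(y_1+y_2)/2$. Proposition 2(c) then applies to two nearby cells.

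For logistic noise, $\ell'=1$. For Gaussian noise, $\ell'(y)=h(y)+h(-y)$, where $h=f/(1-F)$ is the normal hazard rate, which is convex on $\mathbb R$ (Sampford 1953). So $\ell'$ is even and convex, hence nondecreasing on $[0,\infty)$. For standard Laplace noise, $\ell'=1/F$ on $[0,\infty)$, which decreases. For Student $t$ noise, $\ell'$ is positive and tends to zero. ∎

*Proof of Proposition 3.* Replacing a cell's $(\theta,\theta_1)$ by $(1-\theta_1,1-\theta)$ reverses the sign of $x$. It preserves $\beta$, $a$, $q$, and, by (5), the law of $(|N|,D)$. So assume $\theta+\theta_1\le1$ in both cells. Then $a=\theta$ and $\mathbb E[N]=m(q-1)\le0$. Define

$$A=N_i-N_j,\qquad B=-N_i-N_j,\qquad C=D_i-D_j.$$

Since $AB=N_j^2-N_i^2$ and $1-2\chi$ is the sign function,

$$e_C=\mathbb E[\chi(C)],\qquad e_P=\mathbb E[\chi(AB)]=\mathbb E[\chi(A)+\chi(B)-2\chi(A)\chi(B)]. \tag{8}$$

Each of $A$, $B$, and $C$ is a sum of $m$ independent copies of its version for $m=1$, which we denote by $A_1$, $B_1$, and $C_1$.

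*The bound in (a).* First compare

$$A=(Y_{1i}-Y_{1j})+(Y_{0i}-Y_{0j}),\qquad C=(Y_{1i}-Y_{1j})+(Y_{0j}-Y_{0i}).$$

Because $\theta_i\ge\theta_j$, the variable $A$ is stochastically at least as large as $C$. Next compare

$$B=(m-Y_{0j})+(m-Y_{1i})-Y_{0i}-Y_{1j},\qquad C=Y_{1i}+Y_{0j}-Y_{0i}-Y_{1j}.$$

We have $\theta_{1i}+\theta_j\le\theta_{1i}+\theta_i\le1$. So $m-Y_{0j}$ stochastically dominates $Y_{1i}$, and $m-Y_{1i}$ dominates $Y_{0j}$. The four terms in each sum are independent, so $B$ also dominates $C$. Since $\chi$ is nonincreasing, (8) gives $e_P\le2e_C$.

*The case $a_i>a_j$.* Both stochastic comparisons are now strict. At the $\lambda>0$ that minimizes $\mathbb E[e^{-\lambda C_1}]$, both $\mathbb E[e^{-\lambda A_1}]$ and $\mathbb E[e^{-\lambda B_1}]$ are strictly below that minimum. Markov's inequality for $A$ and $B$, Chernoff's theorem for $C$, and (8) show that $e_P/e_C\to0$ exponentially.

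*A change of measure.* Suppose $q_i>q_j$, so that $\mathbb E[A_1]>0$. Let $\lambda>0$ attain $\rho=\min_\lambda\mathbb E[e^{-\lambda A_1}]$, and define $d\mathbb Q=\rho^{-m}e^{-\lambda A}\,d\mathbb P$. By (4), this lowers both log-odds of cell $i$ by $\lambda$ and raises both of cell $j$ by $\lambda$. Under $\mathbb Q$, the mean of $A$ is zero and the mean of $N_i$ is strictly negative. So $B=A-2N_i$ has positive mean, and $\mathbb Q(B\le0)$ vanishes exponentially.

*The case $a_i<a_j$.* If $q_i\le q_j$, the law of large numbers, or the central limit theorem in case of equality, gives $\liminf e_P>0$. Meanwhile $e_C$ vanishes exponentially. If $q_i>q_j$, then

$$e_P\ge\mathbb P(-\sqrt m<A<0,\ B>0)\ge\rho^me^{-\lambda\sqrt m}\,\mathbb Q(-\sqrt m<A<0,\ B>0).$$

The last probability has a positive limit by the central limit theorem. Since $\theta_i<\theta_j$, the variable $C_1$ is strictly stochastically larger than $A_1$. So $e_C\le(\mathbb E[e^{-\lambda C_1}])^m$ with $\mathbb E[e^{-\lambda C_1}]<\rho$, and the ratio diverges exponentially.

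*Sharpness in (a).* Take $\theta_i=\theta_j$ and $\theta_{1j}<\theta_{1i}=1-\theta_i$. Then $q_i>q_j$, and $A$, $B$, and $C$ have the same distribution, so $e_C=\rho^{m+o(m)}$. Also,

$$\mathbb P(A\le0,\,B\le0)\le\rho^m\,\mathbb Q(B\le0)=o(e_C).$$

By (8), $e_P/e_C\to2$. ∎

*Proof of Corollary 2.* By Lemma A.1, each expected loss is a sum over pairs with $\beta_i>\beta_j$ of the pair's error probability times $(\beta_i-\beta_j)/K^2$. Every such pair has $a_i>a_j$, so Proposition 3 applies term by term. ∎

*Proof of Proposition 4.* Here $d=\delta/2$ in every cell, and $|x|$ is the cell's distance from the peak. Put a prior on rearrangements: draw a uniform permutation $\sigma$, give cell $c$ the distance $z_{\sigma(c)}$, and choose the signs of the $x_c$ by independent fair coins. By (4), the posterior probability of $\sigma$ given all labeled data is proportional to

$$\prod_c\cosh\big(z_{\sigma(c)}|N_c|\big).$$

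The factors $e^{dD_c}$ and the product of the normalizing constants cancel because they do not depend on $\sigma$.

Suppose $|N_i|\le|N_j|$. Match each $\sigma$ having $z_{\sigma(i)}<z_{\sigma(j)}$ with the permutation that swaps these two distances. By Lemma A.3, the first has at least as much posterior probability. It also has $\beta_i-\beta_j>0$, and the swap reverses that sign. Hence $\mathbb E[\beta_i-\beta_j\mid\text{data}]\ge0$.

Pooling thus orders cells by posterior expected effect, so it maximizes the prior average of expected value at every capacity. Its own expected value is the same on all rearrangements, because it treats cells symmetrically and the law of $|N_c|$ does not depend on the sign of $x_c$. Any other procedure has a prior average no larger than this constant. Every rearrangement has positive prior probability, which gives both claims. ∎

### A.4 Proofs for Section 5

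*Proof of Proposition 5.* Let $Z=|\mu+\delta/2|$. Write $\beta_0(Z)$ and $q_0(Z)$ for the effect and the pooled score when $\eta=0$.

*Step 1: a common form.* Each of the scores $\beta$, $\hat\beta$, and $\hat q$ can be written as $S=s(Z)+e_m/\sqrt m$, with $s=\beta_0$ for the first two and $s=q_0$ for the third. Put $b=-s'(z_u)$ and $\zeta_m=\sqrt m\{\beta-\beta_0(Z)\}$. Then $|\zeta_m|\le f(0)|\eta|$ is bounded. Hoeffding's inequality gives a constant $M$ such that, for all $m$ and $\mu$,

$$\mathbb P(|e_m|\ge y\mid\mu)\le Me^{-y^2/M}\qquad(y\ge0). \tag{9}$$

Let $m\to\infty$ and $\mu\to\mu_\pm$. By the Lindeberg central limit theorem conditional on $\eta$, the pair $(\zeta_m,e_m)$ converges in distribution to $(\zeta,e)$, where $\zeta=f(\mu_\pm+\delta)\eta$ and

| Score | $b$ | $e$ |
|---|---|---|
| $\beta$ | $\Delta$ | $\zeta$ |
| $\hat\beta$ | $\Delta$ | $\zeta+\xi$ |
| $\hat q$ | $f_{\rm in}+f_{\rm out}$ | $\mp\zeta+\xi$ |

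Here $\xi\sim N(0,v_\pm)$ is independent of $\eta$. The last row uses that $2p-1$ is positive at $\mu_+$ and negative at $\mu_-$, and that its estimate has the same sign with probability tending to one. In every row, $\mathbb E[e]=0$.

*Step 2: the cutoff.* Write the cutoff of $S$ as $s(z_u)+h_m/\sqrt m$, and let $I$ indicate selection. Since $S\to s(Z)$ in probability and $Z$ has positive density near $z_u$, we have $h_m/\sqrt m\to0$. By (9), for any fixed $\varepsilon>0$, cells with $|Z-z_u|>\varepsilon$ satisfy $I=\mathbf 1\{Z<z_u\}$ except with exponentially small probability. We may ignore them.

For the other cells, write $\mu=\mu_\pm\pm y/\sqrt m$ with $|y|\le\varepsilon\sqrt m$, and set

$$r_m(y)=\sqrt m\{s(z_u)-s(z_u+y/\sqrt m)\}\to by.$$

For small $\varepsilon$, $r_m(y)$ has the sign of $y$ and $|r_m(y)|\ge b|y|/2$. A cell is selected if $e_m>h_m+r_m(y)$ and rejected if $e_m<h_m+r_m(y)$. Because both $I$ and $\mathbf 1\{Z<z_u\}$ have mean $u$,

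$$\sum_\pm\int_{|y|\le\varepsilon\sqrt m} g(\mu)\,\mathbb E\big[I-\mathbf 1\{y<0\}\mid\mu\big]\,dy\to0. \tag{10}$$

Suppose $h_m\to+\infty$ along a subsequence. The part of (10) with $y>0$ stays bounded by (9), while the part with $y<0$ tends to $-\infty$ by Fatou's lemma. This is a contradiction, and the case $h_m\to-\infty$ is symmetric. So $h_m$ is bounded.

Along any subsequence with $h_m\to h$, we have $\mathbb E[I\mid\mu]\to\mathbb P(e>h+by)$ for almost every $y$. By (9) and dominated convergence, the limit in (10) is $\sum_\pm g_\pm\,\mathbb E[e-h]/b$. This forces $h=0$, so $h_m\to0$.

*Step 3: the value.* Equal capacities imply

$$V(u;S)-V(u;-Z)=\mathbb E\big[\{\beta-\beta_0(z_u)\}\{I-\mathbf 1\{Z<z_u\}\}\big].$$

Use the same change of variables. The factor $\sqrt m\{\beta-\beta_0(z_u)\}$ is bounded by a constant times $1+|y|$ and converges, jointly with $e_m$, to $\zeta-\Delta y$. By (9) and dominated convergence,

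$$
\begin{aligned}
m\{V(u;S)-V(u;-Z)\}&\to\sum_\pm g_\pm\,\mathbb E\int_0^{e/b}(\zeta-\Delta y)\,dy\\
&=\sum_\pm\frac{g_\pm}{2\Delta}\,\mathbb E\big[\zeta^2-(\zeta-\Delta e/b)^2\big].
\end{aligned}
$$

The last square vanishes for $S=\beta$. Subtracting gives

$$m\{V(u;\beta)-V(u;S)\}\to\sum_\pm\frac{g_\pm}{2\Delta}\,\mathbb E\big[(\zeta-\Delta e/b)^2\big].$$

For $\hat\beta$, the expectation is $v_\pm$. For $\hat q$, it is $(1\pm\kappa)^2f(\mu_\pm+\delta)^2\omega^2+\kappa^2v_\pm$. Finally, $f(\mu_++\delta)=f_{\rm out}$ and $f(\mu_-+\delta)=f_{\rm in}$, and $(1+\kappa)f_{\rm out}=(1-\kappa)f_{\rm in}=H$. ∎

*Proof of Corollary 3.* For logistic noise, $F(1-F)=f$. At either edge, $\theta(1-\theta)$ and $\theta_1(1-\theta_1)$ therefore equal $f_{\rm in}$ and $f_{\rm out}$ in some order. So $v_\pm=f_{\rm in}+f_{\rm out}$ and $(1-\kappa^2)v_\pm=2H$. By Proposition 5, CATE prioritization has the smaller limiting loss exactly when $H^2\omega^2>2H$, that is, when $\omega^2>1/f_{\rm in}+1/f_{\rm out}$. ∎
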